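\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib,hyperref,geometry}

\newcommand{\gm}{\overline{\varphi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bmu}{\bm{\mu}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On Mixtures of Spherical Gaussian Densities:\\
The Sharp Separation That Excludes Ghost Modes\\ for Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Gaussian mixture can have more modes than components. We determine how far apart the centers must be for this to be impossible. Let $\Delta$ be the smallest distance between two centers, measured in units of the larger of the two standard deviations. We prove that a mixture of spherical Gaussian densities on $\R^d$ with $\Delta^2>3d+3/2$ has at most one mode per component, whatever the number of components, the weights and the variances. The bound cannot be lowered to $3d$ for any $d\ge2$. For homoscedastic mixtures and every $d\ge3$ we find the threshold exactly: it is
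\[
\max_{0\le t\le1}\frac{(d+t)(3+t^2)}{1+t^2}=3d+\frac{9}{8d}+O(d^{-3}).
\]
In particular, the classical regular simplex, whose ghost mode disappears at $\Delta^2=2d+2$, is never extremal. Below the threshold, we show that four homoscedastic components can already have seven modes.
\end{abstract}

\section{Introduction}

A Gaussian mixture offers two notions of a cluster: a component and a mode. On the real line there are never more modes than components \citep{perpinan2003number}. In the plane, three equal components at the vertices of an equilateral triangle can produce a fourth, ``ghost'' mode \citep{perpinan2003isotropic}.

Much recent work asks how large the excess can be. \citet{okuno2026three} showed that three homoscedastic components have at most $8$ modes and conjectured the bound $4$, which \citet{okahara2026} then proved. For $k$ components the number of modes is finite \citep{wang2026,okuno2026finite,amendola2026}, but the general upper bounds grow like $2^{k^2/2}$ \citep{amendola2019,nguyen2026}.

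These bounds leave open the question that motivates them: when is it safe to assume that there are at most $k$ modes? Figure~1 of \citet{okuno2026three} suggests where to look. Their equilateral mixture has a ghost mode when the squared side length is $5.76$, and has none when it is $7.84$. We ask whether some fixed separation removes the excess from \emph{every} mixture. The difficulty is that the weights are arbitrary. However distant a component is, a large enough weight makes it significant near any other center. Estimates of Gaussian tails therefore give conditions that deteriorate as the weights become unbalanced.

We prove that such a separation exists and depends only on the dimension $d$. A squared separation above $3d+3/2$ suffices for any number of spherical components, with any weights and any variances (Theorem~\ref{theo:spherical}). For homoscedastic mixtures with $d\ge3$ we obtain the exact threshold (Theorems~\ref{theo:exact} and~\ref{theo:sharp}). In the extremal mixtures, a light component is surrounded by $2d$ heavier ones, whose tails split its mode in two.

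Section~\ref{sec:problem} states the problem and discusses earlier results. Section~\ref{sec:main} proves the separation theorems. Section~\ref{sec:seven} constructs a four-component mixture with seven modes, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Separation Problem for Gaussian Mixture Modes}
\label{sec:problem}

Let $\varphi$ be the standard Gaussian density on $\R^d$, and let $k\ge2$. For centers $\bmu_j\in\R^d$, standard deviations $\sigma_j>0$ and weights $w_j>0$, put
\[
\gm(\bx)=\sum_{j=1}^k f_j(\bx),\qquad
f_j(\bx)=\frac{w_j}{\sigma_j^d}\,\varphi\Bigl(\frac{\bx-\bmu_j}{\sigma_j}\Bigr),\qquad
\Delta=\min_{i\ne j}\frac{\|\bmu_i-\bmu_j\|}{\max\{\sigma_i,\sigma_j\}}.
\]
A \emph{mode} is any local maximizer of $\gm$, degenerate or not. The normalization of the weights plays no role. A linear change of variables brings every mixture with proportional covariance matrices $\sigma_j^2\bm\Sigma$ into this form. In the homoscedastic case we take all $\sigma_j=1$, so that $\Delta$ is the smallest Mahalanobis distance between two centers.

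Let $T_{\rm sph}(d)$ be the supremum of $\Delta^2$ over all such mixtures on $\R^d$, with any $k$, that have more than $k$ modes. Let $T_{\rm hom}(d)$ be the same supremum over homoscedastic mixtures.

Some restriction on the covariance matrices is needed. Consider
\[
e^{-(x-L)^2/2-y^2/(2\varepsilon^2)}+e^{-(y-L)^2/2-x^2/(2\varepsilon^2)}
\]
with $L$ arbitrarily large. In the variables $(x,y)=\varepsilon(u,v)$ it converges, as $\varepsilon\to0$, to a multiple of $e^{-v^2/2}+e^{-u^2/2}$. For small $\varepsilon$ it therefore has a mode near the origin, besides the two near its centers.

\subsection{Existing lower bounds}

\citet{perpinan2003isotropic} attribute the equilateral example to J.~J.~Duistermaat. \citet{edelsbrunner2013} analyzed equal components at the vertices of a regular simplex in $\R^d$. They found $d+2$ modes over a range of edge lengths whose width grows like $\sqrt d$. The Hessian of $\log\gm$ at the centroid is $\{\Delta^2/(2d+2)-1\}\bm I$, so this ghost mode is lost when $\Delta^2$ exceeds $2d+2$. For four homoscedastic components their construction gives five modes, the largest count that we know of in the literature.

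\subsection{Existing upper bounds}

The bounds of \citet{amendola2019} and \citet{nguyen2026} do not improve with the separation. For $k=3$, \citet{okahara2026} show that a homoscedastic mixture has a fourth mode only if its centers form an acute triangle.

Two works are closer to our question. \citet{zickert2019} show that every mode of a homoscedastic mixture lies within distance $\sqrt d$ of a center. The recent preprint \citeauthor{onemode} gives a certificate for exactly one mode per component, which combines separation of the centers with conditions making the mean-shift map a contraction near each center. It also uses the posterior second moment about a center to exclude distant modes, and our Lemma~\ref{lem:trace} is an inequality of the same kind. Any condition for \emph{exactly} $k$ modes must restrict the weights, because a very light component has no mode. To our knowledge, no condition on the separation alone was known to give at most $k$ modes for all weights.

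\section{The Sharp Separation Threshold}
\label{sec:main}

Our first theorem allows arbitrary weights and variances.

\begin{theorem}
\label{theo:spherical}
Let $d\ge2$ and $\Delta^2>3d+3/2$. Then every mode of $\gm$ lies in one of the disjoint balls $\|\bx-\bmu_j\|^2<\frac32\sigma_j^2$, and each ball contains at most one mode. In particular, $\gm$ has at most $k$ modes.
\end{theorem}

For homoscedastic mixtures the exact constant is
\[
\tau(d):=\max_{0\le t\le1}\frac{(d+t)(3+t^2)}{1+t^2}.
\]
The derivative of this function of $t$ has the sign of $t^4-4dt+3$. For $d\ge2$ the maximum is thus attained at the unique root $t_d\in(0,1)$ of that polynomial, and $\tau(d)>3d$. Since $t_d=3/(4d)+O(d^{-5})$, we have $\tau(d)=3d+9/(8d)+O(d^{-3})$. For example, $\tau(3)\approx9.368$.

\begin{theorem}
\label{theo:exact}
Let $d\ge3$. A homoscedastic mixture with $\Delta^2\ge\tau(d)$ has at most $k$ modes.
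\end{theorem}

\begin{theorem}
\label{theo:sharp}
Let $d\ge3$ and $T_0<\tau(d)$, or let $d=2$ and $T_0=6$. There is a homoscedastic mixture on $\R^d$ with $\Delta^2>T_0$ that has $2d+1$ components and at least $2d+2$ modes.
\end{theorem}

Together, the three theorems give
\[
3d<T_{\rm hom}(d)\le T_{\rm sph}(d)\le 3d+\tfrac32\quad(d\ge2),
\qquad
T_{\rm hom}(d)=\tau(d)\quad(d\ge3).
\]
All critical points lie in the affine hull of the centers, and the restriction of $\gm$ to that hull is a mixture with the same $\Delta$. Hence $\Delta^2>3k-3/2$ also suffices for at most $k$ modes, in any ambient dimension.

Here is the informal reason for the factor $3$ in the homoscedastic case. At a mode, the posterior distribution of the centers has total variance at most $d$. This forces one component to have posterior probability at least about $1-d/\Delta^2$. Where two modes merge, the posterior has zero skewness and kurtosis at most $3$ in the direction of merging. By the classical Chebyshev--Markov bound \citep{karlin1966}, such a distribution has no atom heavier than $2/3$. The two requirements meet at $\Delta^2\approx3d$. The main work is to prove a version of the second statement for two modes that are a finite distance apart.

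Section~\ref{subsec:tool} supplies the analytic tool for this. Section~\ref{subsec:dominance} assigns a component to each mode, and Section~\ref{subsec:twothirds} shows that the assignment is injective, which proves Theorem~\ref{theo:spherical}. Sections~\ref{subsec:exact} and~\ref{subsec:sharp} prove Theorems~\ref{theo:exact} and~\ref{theo:sharp}.

\subsection{Inequalities for the hyperbolic cotangent}
\label{subsec:tool}

Write $B(z)=z\coth z$, with $B(0)=1$, and $\psi(z)=B(z)-1\ge0$.

\begin{lemma}
\label{lem:coth}
For all $z\in\R$ and $c\ge0$,
\[
\psi(z)\le z^2/3,\qquad (B(z)+c)^2-z^2\ge6c-3c^2.
\]
In particular, taking $c=1/2$, we have $z^2\le\psi(z)(3+\psi(z))$.
\end{lemma}

\begin{proof}
By symmetry let $z>0$. The functions $(3+z^2)\sinh z-3z\cosh z$ and $z(2+\cosh z)-3\sinh z$ have non-negative Taylor coefficients. The first gives $\psi\le z^2/3$. The second gives $z/\sinh z\ge(3-B)/2$, which is the inequality of \citet{carlson1972} for the logarithmic mean. Therefore
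\[
B^2-z^2=\Bigl(\frac z{\sinh z}\Bigr)^2\ge4c\,\frac{z}{\sinh z}-4c^2\ge2c(3-B)-4c^2,
\]
which rearranges to the claim.
\end{proof}

\subsection{Assigning a component to each mode}
\label{subsec:dominance}

Define
\[
\by_j=\frac{\bmu_j-\bx}{\sigma_j},\qquad
\pi_j(\bx)=\frac{\sigma_j^{-2}f_j(\bx)}{\sum_i\sigma_i^{-2}f_i(\bx)},\qquad
M_i(\bx)=\sum_{j\ne i}\pi_j(\bx)\max\Bigl\{1,\frac{\sigma_i^2}{\sigma_j^2}\Bigr\}\ge1-\pi_i(\bx).
\]
We say that component $i$ \emph{dominates} at $\bx$ if $M_i(\bx)<\pi_i(\bx)/2$. This implies $\pi_i(\bx)>2/3$, and is equivalent to it in the homoscedastic case.

The Hessian of $\gm$ is $\sum_j\sigma_j^{-2}f_j(\by_j\by_j^\top-\bm I)$. Hence every mode satisfies
\begin{equation}
\sum_j\pi_j\bmu_j=\bx,\qquad \sum_j\pi_j\by_j\by_j^\top\preceq\bm I.
\label{eq:mode}
\end{equation}
In the homoscedastic case, $(\pi_j)$ is the posterior distribution of the centers, and \eqref{eq:mode} says that it has mean $\bx$ and covariance at most $\bm I$.

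\begin{lemma}
\label{lem:trace}
Let $\bx$ be a mode and $i$ any index. Put $p=\pi_i(\bx)$, $M=M_i(\bx)$ and $\ell=\|\by_i\|$. Then $p\ell^2\le1$ and
\begin{equation}
\Delta^2M\le d-1+\bigl(\sqrt{1-p\ell^2}+\ell\sqrt M\bigr)^2\le d+M/p.
\label{eq:trace}
\end{equation}
\end{lemma}

\begin{proof}
The bound $p\ell^2\le1$ follows from \eqref{eq:mode}. Let $\theta_j=\sigma_i/\sigma_j$. For $j\ne i$, the vector $\by_j-\theta_j\by_i=(\bmu_j-\bmu_i)/\sigma_j$ has squared norm at least $\Delta^2\max\{1,\theta_j^2\}$. Thus
\[
\Delta^2M\le\sum_{j\ne i}\pi_j\|\by_j-\theta_j\by_i\|^2.
\]
Choose orthonormal coordinates in which $\by_i=(\ell,0,\ldots,0)$. By \eqref{eq:mode}, each of the last $d-1$ coordinates contributes at most $1$ to the sum. For the first coordinate, apply Minkowski's inequality with $\sum_{j\ne i}\pi_jy_{j1}^2\le1-p\ell^2$ and $\sum_{j\ne i}\pi_j\theta_j^2\le M$. This gives the first inequality. The second is the Cauchy--Schwarz inequality for the vectors $(\sqrt{1-p\ell^2},\ell\sqrt p)$ and $(1,\sqrt{M/p})$.
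\end{proof}

\begin{lemma}
\label{lem:owner}
Let $\bx$ be a mode.
\begin{enumerate}
\item[(a)] If $\Delta^2>3d+3/2$, then some component $i$ dominates at $\bx$, and $\|\bx-\bmu_i\|^2<\frac32\sigma_i^2$.
\item[(b)] If $\gm$ is homoscedastic, $d\ge3$ and $\Delta^2\ge\tau(d)$, then $\|\bx-\bmu_i\|^2<2/3$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\chi(p)=(1-p)(\Delta^2-1/p)$ is concave on $(0,1]$. By \eqref{eq:trace} and $M_i\ge1-\pi_i$, we have $\chi(\pi_i)\le d$ for every $i$.

(a) Choose $i$ minimizing $\|\by_i\|$, and use the notation of Lemma~\ref{lem:trace}. Taking the trace in \eqref{eq:mode} gives $\ell^2\le d$. Suppose that $p\le1/(2d+1)$. Dividing the first inequality in \eqref{eq:trace} by $M\ge1-p$ gives
\[
\Delta^2\le\frac{d-p\ell^2}{1-p}+\frac{2\ell}{\sqrt{1-p}}+\ell^2.
\]
The right side increases with $\ell$, so it is at most $2d+2\sqrt{d+1/2}\le3d+3/2$. This is a contradiction, and hence $p>1/(2d+1)$.

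Now $\chi$ exceeds $d$ at $1/(2d+1)$ and at $2/3$, so concavity forces $p>2/3$. Then \eqref{eq:trace} gives $M\le d/(\Delta^2-1/p)<1/3<p/2$. Finally, $\ell^2\le1/p<3/2$.

(b) The total variance of the posterior is $\frac12\sum_{i,j}\pi_i\pi_j\|\bmu_i-\bmu_j\|^2\le d$. Therefore the largest posterior probability $p=\pi_i$ satisfies $p\ge\sum_j\pi_j^2\ge1-2d/\Delta^2>1/(d+1)$.

We have $\chi(1/(d+1))>d$ because $\Delta^2>2d+2$. We also have $\chi(3/5)>d$ because $\Delta^2>\frac52d+\frac53$. For $d\ge4$ this follows from $\tau(d)>3d$. For $d=3$, taking $t=1/4$ gives $\tau(3)\ge637/68>28/3$. Hence $p>3/5$.

Project $\sum_j\pi_j\by_j=\bm0$ onto the direction of $\by_i$. The Cauchy--Schwarz inequality gives $p^2\ell^2\le(1-p)(1-p\ell^2)$, that is, $\ell^2\le(1-p)/p<2/3$.
\end{proof}

\subsection{The two-thirds rule}
\label{subsec:twothirds}

The next lemma holds in every dimension and assumes no separation.

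\begin{lemma}
\label{lem:twothirds}
No component dominates at two distinct modes.
\end{lemma}

In particular, a component of a homoscedastic mixture has posterior probability above $2/3$ at no more than one mode. Lemmas~\ref{lem:owner}(a) and~\ref{lem:twothirds} together prove Theorem~\ref{theo:spherical}. The balls in that theorem are disjoint because $\Delta^2>6$.

\paragraph{Strategy:} A narrow component may be negligible at two modes and very large between them, so we use only the values and derivatives at the two modes. Step~1 expresses these in terms of $B$. Step~2 combines them into a quantity that is non-negative for a Gaussian of any variance. Step~3 shows that the dominating component alone contributes more than the total allows.

\begin{proof}[Proof of Lemma~\ref{lem:twothirds}]
Suppose that component $1$ dominates at the modes $\bx_\pm=\bx_0\pm\delta\bm e$, where $\delta>0$ and $\|\bm e\|=1$.

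\medskip\noindent\textbf{Step 1.} Put $g_j(s)=f_j(\bx_0+s\bm e)$ and
\[
H_j=\frac{\delta^2}{\sigma_j^2},\qquad
z_j=\frac{\delta\langle\bmu_j-\bx_0,\bm e\rangle}{\sigma_j^2},\qquad
\omega_j=\int_0^1g_j(\delta)^ug_j(-\delta)^{1-u}\,du.
\]
Let $B_\pm(z)=B(z)\pm z=ze^{\pm z}/\sinh z>0$. Since $g_j(\delta)/g_j(-\delta)=e^{2z_j}$, we have
\begin{gather*}
g_j(\pm\delta)=\omega_jB_\pm(z_j),\qquad
\delta g_j'(\pm\delta)=(z_j\mp H_j)\,g_j(\pm\delta),\\
\delta^2g_j''(\pm\delta)=\{(z_j\mp H_j)^2-H_j\}\,g_j(\pm\delta).
\end{gather*}
The function $\sum_jg_j$ has equal first derivatives and non-positive second derivatives at $\pm\delta$. Thus
\begin{equation}
\sum_j\omega_j\{z_j^2-H_jB(z_j)\}=0,\qquad
\sum_j\omega_jB_\pm(z_j)\{(z_j\mp H_j)^2-H_j\}\le0.
\label{eq:twopoint}
\end{equation}
Dominance at the two modes gives
\begin{equation}
\sum_{j\ne1}H_jg_j(\pm\delta)<\tfrac12H_1g_1(\pm\delta),\qquad
\sum_{j\ne1}H_j^2\omega_j<\tfrac12H_1^2\omega_1.
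\label{eq:dominance}
\end{equation}
For the second inequality, note that $\sum_{j\ne1}H_j^2g_j(\pm\delta)<\frac12H_1^2g_1(\pm\delta)$ and apply H\"older's inequality under the integral defining $\omega_j$.

By \eqref{eq:twopoint} and \eqref{eq:dominance}, both numbers $(z_1\mp H_1)^2$ lie in $[0,\frac32H_1)$. They differ by $4|z_1|H_1$, so $|z_1|<3/8$.

\medskip\noindent\textbf{Step 2.} Fix the constants
\[
r=\tfrac23z_1,\qquad \rho=r^2<\tfrac1{16},\qquad c=\tfrac12(1-3\rho),\qquad m=\sqrt{6c-3c^2}.
\]
For $z\in\R$ and $H>0$, define
\begin{align*}
Q(z,H)={}&\tfrac12(1-r)^2(B_+(z)+c)(z-H)^2+\tfrac12(1+r)^2(B_-(z)+c)(z+H)^2\\
&-m(1-\rho)(z^2-H^2).
\end{align*}
Lemma~\ref{lem:coth} says that $(B_++c)(B_-+c)\ge m^2$. Hence $Q\ge0$ by the arithmetic--geometric mean inequality. Expanding the squares gives
\begin{align*}
Q={}&\tfrac12(1-r)^2B_+\{(z-H)^2-H\}+\tfrac12(1+r)^2B_-\{(z+H)^2-H\}\\
&+\{c(1+\rho)-m(1-\rho)\}(z^2-HB)+P,
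\end{align*}
where
\begin{gather*}
P(z,H)=H\{\beta B(z)-6r^3z\}+\gamma H^2,\\
\beta=(1+c)(1+\rho)-m(1-\rho),\qquad \gamma=c(1+\rho)+m(1-\rho)>0.
\end{gather*}
Sum over the components and use \eqref{eq:twopoint}. We obtain
\begin{equation}
\omega_1Q(z_1,H_1)\le\sum_j\omega_jQ(z_j,H_j)\le\sum_j\omega_jP(z_j,H_j).
\label{eq:QP}
\end{equation}

\medskip\noindent\textbf{Step 3.} The computation in Appendix~\ref{app:coefficients} shows that
\begin{equation}
\beta\ge6|r|^3,\qquad Q(z_1,H)\ge\tfrac32P(z_1,H)\quad\text{for all }H>0.
\label{eq:owner}
\end{equation}
By the first inequality, $\beta B-6r^3z$ is a non-negative combination of $B_+$ and $B_-$. So \eqref{eq:dominance} and $\gamma>0$ show that the right side of \eqref{eq:QP} is strictly less than $\frac32\omega_1P(z_1,H_1)$. This contradicts the second inequality in \eqref{eq:owner}.
\end{proof}

\subsection{The exact threshold for homoscedastic mixtures}
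\label{subsec:exact}

We now prove Theorem~\ref{theo:exact}. By Lemma~\ref{lem:owner}(b), it suffices to rule out two modes $\bx_\pm=\bx_0\pm\delta\bm e$ with $\|\bx_\pm-\bmu_1\|^2<2/3$. After changing the sign of $\bm e$ if necessary, write
\[
\bx_0-\bmu_1=a\bm e+b\bm n,\qquad a,b\ge0,
\]
with $\bm e,\bm n$ orthonormal. Then $(a+\delta)^2+b^2<2/3$, and in particular $a\delta<1/6$.

\paragraph{Strategy:} The posterior probability of component $1$ can now be below $2/3$, so we must use its position as well. Step~1 pools the two posteriors into one distribution. Step~2 bounds the mass of component $1$ from above, and Step~3 bounds it from below using the separation. Step~4 shows that the two bounds are incompatible.

\medskip\noindent\textbf{Step 1.} Let $S$ be a random sign and $J$ a random index, with
\[
\Pr(S=\pm1,\ J=j)=\frac{f_j(\bx_\pm)}{\gm(\bx_+)+\gm(\bx_-)}.
\]
Put $X=\langle\bmu_J-\bx_0,\bm e\rangle$, $N=\langle\bmu_J-\bx_0,\bm n\rangle$, $\eta=\E S$ and $q=\Pr(J=1)$. By \eqref{eq:mode}, given $S$, the pair $(X,N)$ has mean $(S\delta,0)$ and covariance $\bm I-\bm D$, where $\bm D=\bm D(S)\succeq0$.

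Since $\E[S\mid J]=\tanh(\delta X)$, the variable
\[
U:=X\tanh(\delta X)/\delta=\E[SX\mid J]/\delta
\]
satisfies $0\le U\le X^2$ and
\begin{equation}
\E U=1,\qquad
\E[X(U-1)]=\frac{\eta-\E[SD_{11}]}\delta,\qquad
\E[N(U-1)]=-\frac{\E[SD_{12}]}\delta.
\label{eq:moments}
\end{equation}
Write $\psi=\psi(\delta X)$. Then $U(1+\psi)=X^2$, so $\E[U\psi]=\delta^2-\E D_{11}$. Lemma~\ref{lem:coth} gives $\delta^2U\le h(\psi)$, where $h(u)=u(3+u)/(1+u)$ is concave on $[0,\infty)$ with $h'\ge1$. Jensen's inequality for the probability measure with density $U$ yields
\[
\delta^2\E U^2\le h(\delta^2-\E D_{11})\le h(\delta^2)-\E D_{11}.
\]
Equivalently,
\begin{equation}
\E(U-1)^2\le\frac2{1+\delta^2}-\frac{\E D_{11}}{\delta^2}.
\label{eq:kurtosis}
\end{equation}
This is the two-point substitute for kurtosis at most $3$.

\medskip\noindent\textbf{Step 2.} Let $\alpha=a/(1+\delta^2)$, $\kappa=(1-a^2)(1+\delta^2)/2$ and
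\[
R=1-\alpha X-bN-\kappa(U-1).
\]
Expand $\E R^2$ using \eqref{eq:moments} and \eqref{eq:kurtosis}. The terms containing $\bm D$ add up to $-\E[\bm v^\top\bm D\bm v]\le0$, where $\bm v=(\alpha+\kappa S/\delta,\ b)^\top$. What remains gives $\E R^2\le\Gamma+C\eta$, where
\[
\Gamma=1+\frac{a^2}{1+\delta^2}+b^2+\frac{(1-a^2)^2(1+\delta^2)}2,\qquad
C=\frac a\delta\Bigl(1-a^2-\frac{2\delta^2}{1+\delta^2}\Bigr).
\]
Here $C\ge0$, because $a^2+2\delta^2/(1+\delta^2)\le a+\delta<1$.

On the event $J=1$ we have $X=-a$, $N=-b$ and $U\le a^2$, so $R\ge\Gamma$. Thus $q\Gamma^2\le\Gamma+C\eta$. With $\theta=C/\Gamma\ge0$, this reads
\begin{equation}
\Gamma\le(1+\theta\eta)/q.
\label{eq:upper}
\end{equation}
Putting $G=(3+a^4)/2$, we also record that
\begin{equation}
\Gamma\ge G+b^2+\tfrac12\delta^2-2a^2\delta^2>\tfrac75.
\label{eq:Gamma}
\end{equation}

\medskip\noindent\textbf{Step 3.} Put $K=\Delta^2-d-a^2-b^2-\delta^2$ and $Y=\Delta^2/K$. We have $\Delta^2-d>19/3$, since $\tau(3)>28/3$ and $\tau(d)>3d$. Hence $K>17/3$.

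The definition of $\tau(d)$, with $t=a^2$, gives $\Delta^2/(\Delta^2-d-a^2)\le G$. As $G<31/18$, it follows that
\[
Y\le G\Bigl(1+\frac{b^2+\delta^2}K\Bigr)<G+\frac{b^2+\delta^2}3.
\]
Together with \eqref{eq:Gamma}, this gives
\begin{equation}
Y-\Gamma<2a^2\delta^2-\tfrac16\delta^2.
\label{eq:gap}
\end{equation}
At each of the two modes, the separation and \eqref{eq:mode} imply
\[
\Delta^2\{1-\pi_1(\bx_\pm)\}\le\sum_j\pi_j(\bx_\pm)\|\bmu_j-\bmu_1\|^2\le d+(a\pm\delta)^2+b^2.
\]
That is, $\pi_1(\bx_\pm)\ge(1\mp\lambda)/Y$ with $\lambda=2a\delta/K$. Bayes' rule gives $\pi_1(\bx_\pm)=q(1\mp\tanh a\delta)/(1\pm\eta)$. Let $\nu=\tanh(a\delta)-\lambda$. Since $\tanh(a\delta)\ge0.99\,a\delta$ and $\lambda\le\frac6{17}a\delta$, we obtain
\begin{equation}
\nu\ge\tfrac35a\delta,\qquad
\frac{1\pm\eta}q\le Y\,\frac{1\mp\tanh a\delta}{1\mp\lambda}\le Y(1\mp\nu).
\label{eq:lower}
\end{equation}

\medskip\noindent\textbf{Step 4.} We distinguish two cases.

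\paragraph{Case A: $\theta\le1$.} Average the two bounds in \eqref{eq:lower} with weights $(1\pm\theta)/2$. By \eqref{eq:upper}, we get $\Gamma\le Y(1-\theta\nu)$. Therefore
\[
Y-\Gamma\ge\Gamma\theta\nu=C\nu\ge\tfrac35a^2(1-a^2-2\delta^2).
\]
Comparison with \eqref{eq:gap} gives
\[
0.6a^2+\tfrac16\delta^2<0.6a^4+3.2a^2\delta^2.
\]
Multiplying the left side by $\frac32(a+\delta)^2<1$ shows, however, that it is at least
\[
0.9a^4+1.8a^3\delta+1.15a^2\delta^2+0.5a\delta^3+0.25\delta^4\ge0.6a^4+3.45a^2\delta^2.
\]
Here we used $1.8a^3\delta+0.5a\delta^3\ge1.8a^2\delta^2$ and $0.3a^4+0.25\delta^4\ge0.5a^2\delta^2$. This is a contradiction.

\paragraph{Case B: $\theta>1$.} Now $a>0$ and $\delta<a(1-a^2)/\Gamma<2/7$. With $z=\delta X$, we have $\E[\tanh z-z]=(1-\delta^2)\eta$. By Lemma~\ref{lem:coth},
\[
|z-\tanh z|=\frac{|z|\psi}{1+\psi}\le\tfrac13\delta^3|X|U.
\]
Moreover, $(\E|X|U)^2\le\E X^2\,\E U^2\le3+\delta^2$ by \eqref{eq:kurtosis}. It follows that $|\eta|\le\frac23\delta^3$. Since $\theta\le5a/(7\delta)$, we get $\theta|\eta|<a\delta/5$.

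For either sign of $\eta$ we have $1+\theta\eta\le(1+\eta)(1+\theta|\eta|)$. Thus \eqref{eq:upper} and \eqref{eq:lower} give
\[
\Gamma\le Y(1-\nu)(1+\theta|\eta|)\le Y\bigl(1-\tfrac25a\delta\bigr).
\]
Hence $Y-\Gamma\ge\frac25a\delta>2a^2\delta^2$, which contradicts \eqref{eq:gap}. Theorem~\ref{theo:exact} follows. \qed

\subsection{Constructing the extremal mixtures}
\label{subsec:sharp}

We prove Theorem~\ref{theo:sharp}. For $d\ge3$ let $t=t_d$; then $t<0.26$, and $t>1/4$ if $d=3$. For $d=2$ let $t>0$ be small. Put
\[
a=\sqrt t<0.51,\qquad T=\frac{(d+t)(3+t^2)}{1+t^2}\in(3d,3d+1).
\]
Then $T>T_0$, so it suffices to construct examples with $\Delta^2$ arbitrarily close to $T$.

\medskip\noindent\textbf{Step 1.} We use the three-point Gauss--Radau rule for the standard normal distribution, with nodes and masses
\[
\xi_0=-a,\qquad \xi_\pm=\frac{-a\pm\sqrt{3-3t+t^2}}{1-t},\qquad p_i=\frac2{3+\xi_i^4}.
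\]
The three vectors $(1,\xi_i,(\xi_i^2-1)/\sqrt2)$ are mutually orthogonal, as one checks from $\xi_++\xi_-=-2a/(1-t)$ and $\xi_+\xi_-=-(3-t)/(1-t)$. Their squared norms are $1/p_i$. Hence the $p_i$ form a probability distribution whose first four moments are $0,1,0,3$.

The quantities below are monotone in $a\in[0,0.51]$, and evaluation at the endpoints gives
\begin{gather*}
1.35\le\xi_+\le\sqrt3\le-\xi_-\le2.74,\qquad \sqrt{12}\le\xi_+-\xi_-\le4.1,\\
\max_\pm(\xi_\pm+a)^2=(\xi_-+a)^2<5.
\end{gather*}

Define $r_\pm>0$ by $r_\pm^2=T-(\xi_\pm+a)^2>3d-5$. Then
\begin{equation}
p_+r_+^2+p_-r_-^2=T(1-p_0)-(1+t)=d-1.
\label{eq:transverse}
\end{equation}
Let $\bm u_1,\ldots,\bm u_d$ be unit vectors forming a regular simplex centered at the origin of $\R^{d-1}$. Take one inner center $(\xi_0,\bm0)$ with mass $p_0$. Take two layers of outer centers $(\xi_\pm,\pm r_\pm\bm u_i)$, with mass $p_\pm/d$ each. Give a center $\bmu$ of mass $\pi$ the weight $\pi e^{\|\bmu\|^2/2}$, so that the masses are the posterior probabilities at the origin. The weights are
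\[
w_0=p_0e^{t/2},\qquad w_\pm=\frac{p_\pm}d\,e^{(T-t)/2-a\xi_\pm}.
\]

\medskip\noindent\textbf{Step 2.} We show that $\Delta^2=T$ and that every outer center has its own mode. Each outer center is at squared distance $T$ from the inner one. Let $A_1$ be a lower bound for squared distances within a layer, and $A_2$ one for squared distances between the layers. Let $R_1$ bound both ratios $w_\pm/w_\mp$, and let $R_0$ bound $w_0/w_\pm$. The following values are valid.
\[
\begin{array}{c|cccc}
 &A_1&A_2&R_1&R_0\\\hline
d=2,\ t=0&12&12&1&0.4\\
d=3&12&16&2&1\\
d\ge4&4d+2&4d+2&10&1
\end{array}
\]
In the first row, the outer centers are $(\pm\sqrt3,\pm\sqrt3)$, with $w_\pm=e^3/12$ and $w_0=2/3$. For $d\ge3$, the two kinds of squared distances are at least
\[
\frac{2d(3d-5)}{d-1}\qquad\text{and}\qquad12+\frac{2(d-2)(3d-5)}{d-1}.
\]
The ratio $w_+/w_-$ is the quotient of $(3+\xi_-^4)/(3+\xi_+^4)$ and $e^{a(\xi_+-\xi_-)}$. Both numbers lie in $[1,10]$, and both lie in $[7,10]$ when $a\ge1/2$. Finally, $w_0<0.8<e^{(3d-0.26)/2}/(30d)\le w_\pm$. This verifies the table, and $A_1,A_2>T$ gives $\Delta^2=T$.

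Put $E(u)=\exp\{-(\sqrt u-1)^2/2\}$. On the unit sphere about an outer center of weight $w$, each row of the table gives
\[
\frac{\gm}{w\,\varphi(\bm0)}\le e^{-1/2}+(d-1)E(A_1)+dR_1E(A_2)+R_0E(3d)<e^{-1/2}+0.3<1.
\]
For the last row, note that $11d\,E(4d+2)$ decreases for $d\ge4$ and is below $0.23$ at $d=4$. At the center itself the left side is at least $1$. So each of these $2d$ disjoint unit balls contains a mode, and all of them stay away from the origin. The inequalities are strict, so they persist under small perturbations. In particular they hold for $d=2$ and small $t>0$.

\medskip\noindent\textbf{Step 3.} We create two more modes near the origin. Write $\bx=(s,\by)\in\R\times\R^{d-1}$, and replace $r_\pm$ by $(1-\varepsilon)r_\pm$, keeping the masses fixed. Since $\sum_i\bm u_i=\bm0$, the gradient in $\by$ vanishes on the axis $\by=\bm0$. By \eqref{eq:transverse}, the Hessian of $\log\gm$ in $\by$ at the origin is $\{(1-\varepsilon)^2-1\}\bm I\prec0$. Therefore every local maximizer of $s\mapsto\gm(s,\bm0)$ near $0$ is a mode. This remains true when the three-point distribution is slightly perturbed.

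On the axis,
\[
\log\gm(s,\bm0)=\text{const}-\frac{s^2}2+\sum_{n\ge1}\frac{\kappa_ns^n}{n!},
\]
where $\kappa_n$ are the cumulants of the three-point distribution. The map from three distinct nodes and their positive masses to the moments of orders $0,\ldots,5$ has a non-singular confluent Vandermonde Jacobian. So we may move $(\kappa_1,\ldots,\kappa_4)$ freely near $(0,1,0,0)$.

First make $\kappa_4$ slightly negative. Then $s=0$ is a strict local maximizer, and we fix a small interval about $0$ with smaller values at both ends. Next increase $\kappa_2$ by a much smaller amount. The values at the ends remain below the value at $0$, which is now a strict local minimizer. Hence there is a local maximizer on each side of $0$.

The resulting mixture has at least $2d+2$ modes, and $\Delta^2$ is as close to $T$ as we wish. Theorem~\ref{theo:sharp} follows. \qed

\section{Seven Modes from Four Components}
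\label{sec:seven}

For three homoscedastic components, the number of modes exceeds $k$ by at most one \citep{okahara2026}. Without separation, this fails already for $k=4$.

\begin{theorem}
\label{theo:seven}
There is a homoscedastic mixture of four Gaussian densities on $\R^3$ with at least seven modes.
\end{theorem}

\begin{proof}
For small $\bm\theta\in\R^6$, put
\begin{gather*}
L(x,y,z)=\theta_1x+\theta_2y+(\tfrac12+\theta_3)z+\log\cosh\Bigl(\sqrt2\,x+\frac{\theta_4+\theta_5x+\theta_6y}{\sqrt2}\Bigr),\\
F(x,y,z)=\log\bigl\{e^{L(x,y,z)}+e^{L(y,x,-z)}\bigr\}-\tfrac12(x^2+y^2+z^2).
\end{gather*}
Then $e^F$ is a multiple of a four-component mixture with identity covariance. At $\bm\theta=\bm0$ its centers are $(\pm\sqrt2,0,\frac12)$ and $(0,\pm\sqrt2,-\frac12)$. Since $\partial_z^2F\le(\frac12+\theta_3)^2-1<0$, the function $V_{\bm\theta}(x,y)=\max_zF$ is analytic. It is symmetric in $(x,y)$, and each of its local maximizers gives a mode.

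\medskip\noindent\textbf{Step 1.} At $\bm\theta=\bm0$, let $u(x)=\log\cosh(\sqrt2x)=x^2-\frac13x^4+\frac8{45}x^6+\cdots$ and $D=u(x)-u(y)$. The maximizing $z$ is $D/3+O(D^3)$. Up to a constant and terms of degree at least $8$,
\[
V_{\bm0}=\frac{u(x)+u(y)-x^2-y^2}2+\frac{D^2}6
=-\frac{x^2y^2}3-\frac{x^6+y^6}{45}+\frac{x^2y^2(x^2+y^2)}9.
\]

\medskip\noindent\textbf{Step 2.} At the maximizing $z$, the two terms in braces have relative sizes $\frac12\pm z$, and $\partial_{\bm\theta}V=\partial_{\bm\theta}F$. Let $\Omega=(x^2-y^2)(x-y)/3$, and let $O_n$ denote terms of degree at least $n$. At $\bm\theta=\bm0$,
\begin{align*}
\partial_{\theta_1}V&=\tfrac12(x+y)+\Omega+O_5,&
\partial_{\theta_3}V&=\tfrac29(x^2-y^2)^2+O_6,\\
\partial_{\theta_2}V&=\tfrac12(x+y)-\Omega+O_5,&
\partial_{\theta_5}V&=\tfrac12(x^2+y^2)+O_4,\\
\partial_{\theta_4}V&=\tfrac12(x+y)-\tfrac13(x^3+y^3)+\Omega+O_5,&
\partial_{\theta_6}V&=xy+O_4.
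\end{align*}
Thus the Taylor coefficients of $x,x^2,x^3,x^4,xy,x^2y$ in $V_{\bm\theta}$ have a non-singular Jacobian, and they all vanish at $\bm\theta=\bm0$.

Given constants $c_1,\ldots,c_4$ and a small $\delta>0$, we can therefore choose $\bm\theta=O(\delta^2)$ so that $x^j$ has coefficient $c_j\delta^{6-j}$ for $j\le4$, while $xy$ and $x^2y$ have coefficients $\frac23\delta^2$ and $0$. The coefficient of $x^3y$ is then $c'\delta^2+O(\delta^3)$, where $c'$ depends only on $c_4$. Every other coefficient changes by $O(\delta^2)$.

\medskip\noindent\textbf{Step 3.} Substitute $x=\delta X$ and $y=\delta(1+\delta W)/X$. Locally uniformly on $X\ne0$,
\[
\frac{V_{\bm\theta}-\text{const}}{\delta^6}
=-\frac{W^2}3-\frac{X^6+X^{-6}}{45}+\Bigl(c'+\frac19\Bigr)(X^2+X^{-2})+\sum_{j=1}^4c_j(X^j+X^{-j})+O(\delta).
\]
By choosing the $c_j$, we can make the limit equal to $-W^2/3-\Pi(X+1/X)/45$ up to a constant, where $\Pi$ is any monic sextic with no term of degree five. Take
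\[
\Pi'(v)=6(v+7)(v+5)(v-3)(v-4)(v-5),
\]
whose roots sum to zero. On $|v|\ge2$, the polynomial $\Pi$ has strict local minima at $-7$, $3$ and $5$, and at the endpoint $-2$. Each of the first three corresponds to two values of $X$, and the last to $X=-1$. The limit thus has seven strict local maxima, and $V_{\bm\theta}$ has a local maximum near each of them when $\delta$ is small.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A separation of about $\sqrt{3d}$ standard deviations is what it takes to guarantee that a spherical Gaussian mixture has no more modes than components. The guarantee does not depend on the number of components, the weights or the variances. For homoscedastic mixtures with $d\ge3$, the exact threshold for $\Delta^2$ is $\tau(d)$.

\medskip\noindent
\textbf{Open problems:} Two additive gaps remain. In the plane we have proved only $6<T_{\rm hom}(2)\le T_{\rm sph}(2)\le15/2$. For unequal variances and $d\ge3$ we have $\tau(d)\le T_{\rm sph}(d)\le3d+3/2$, and we do not know whether the first inequality is strict. We also do not know whether seven is the maximum number of modes of four homoscedastic components.

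\appendix

\section{Derivation of the inequalities \eqref{eq:owner}}
\label{app:coefficients}

Let $n=1+c=\frac32(1-\rho)$ and $\zeta=n-m$. Then $n^2-m^2=9\rho^2$, and $\rho<1/16$ gives $n\ge m>4/3$. Hence
\[
0\le\zeta=\frac{9\rho^2}{n+m}\le\frac{27}8\rho^2,\qquad
\beta=(1-\rho)(3\rho+\zeta).
\]
As $|r|<1/4$, we have $\beta\ge3\rho(1-\rho)\ge6|r|^3$, which is the first inequality.

Now write $\psi=\psi(z_1)$, and recall that $z_1^2=\frac94\rho$ and $rz_1=\frac32\rho$. Lemma~\ref{lem:coth} gives $\psi\le\frac34\rho$ and $\psi\ge z_1^2/(3+\psi)\ge\frac12\rho$. From the definitions,
\begin{align*}
Q(z_1,H)={}&(z_1^2+H^2)\{(1+\rho)(n+\psi)-3\rho\}-2H\{(1+\rho)z_1^2-3\rho(n+\psi)\}\\
&-m(1-\rho)(z_1^2-H^2),\\
P(z_1,H)={}&H\{\beta(1+\psi)-9\rho^2\}+\gamma H^2.
\end{align*}
Collecting powers of $H$ gives $Q-\frac32P=e_0+e_1H+e_2H^2$, where
\begin{align*}
e_0&=z_1^2\{(1+\rho)\psi-3\rho^2+(1-\rho)\zeta\},\\
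e_1&=\tfrac92\rho+6\rho\psi-\tfrac32(1-\rho)(1+\psi)(3\rho+\zeta),\\
e_2&=(1+\rho)\psi+\tfrac12(1-\rho)\zeta.
\end{align*}
Clearly $e_2\ge0$, and $e_0\ge0$ because $\psi\ge\rho/2\ge3\rho^2$. Finally, $(1-\rho)(1+\psi)\le1-\rho+\psi\le1$ gives
\[
e_1\ge\tfrac92\rho^2+\tfrac32\rho\psi-\tfrac32\zeta\ge\Bigl(\frac92+\frac34-\frac{81}{16}\Bigr)\rho^2\ge0.
\]
This proves the second inequality. \qed

\end{document}
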